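\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\YY}{\mathbf{Y}}
\newcommand{\ZZZ}{\mathbf{Z}}
\newcommand{\JJ}{\mathbf{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\hmu}{\widehat{\mu}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{Projections of almost repulsive point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

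\begin{abstract}
Let $\XX$ be a point process with constant intensity $N$ on $[0,1)^d$, where $d\ge2$ is fixed. It is called repulsive when its pair correlation function is at most~$1$, a property which has been proposed as a way to obtain designs with good coordinate projections. This paper determines what is gained when the bound $1$ is relaxed to $1+\gamma/N$. Projections are assessed by the worst-case variance of equal-weight Monte-Carlo integration on a periodic Sobolev ball of regularity $s\in(0,1]$. For one-dimensional projections and fixed $\gamma\ge0$, the best variance has order $N^{-1-2s/\lceil d/(1+\gamma)\rceil}$, so that the exponent is a staircase in $\gamma$. For $\gamma$ above a constant, we characterize the variances which one process can reach simultaneously in all its projections. In particular, being rate-optimal in every projection requires the pair correlation function to exceed $1$ by order $N^{-1/d}$, and this excess suffices. Finally, under the bound $1+\delta$, with $N^{\alpha-1}\le\delta\le1$ for a fixed $\alpha>1/d$, the smallest mean square periodic $L^2$ discrepancy has order $(\log N)^{d-1}/\{N^2\delta\log^2(2/\delta)\}$. The lower bounds need neither stationarity nor a fixed number of points. The matching designs are built for $N$ a power of two.
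\end{abstract}

\section*{Introduction}

A design for a computer experiment is chosen before one knows which of the $d$ inputs matter. It should therefore cover $[0,1)^d$ well, and keep doing so when only the coordinates in a subset $I\subseteq\{1,\dots,d\}$ are retained. Mazoyer, Coeurjolly and Amblard~\cite{MCA} proposed to draw the design from a point process $\XX$ all of whose projections $\XX_I$ are repulsive, meaning that their pair correlation functions satisfy $g_{\XX_I}\le1$. They computed $g_{\XX_I}$ for determinantal point processes (DPPs) with a separable kernel, and used one realization to integrate functions of any number $\iota$ of coordinates.

The rates obtained with such models involve the ambient dimension. Following the work of Bardenet and Hardy~\cite{BH}, it was shown in~\cite{CMA} that the Dirichlet DPP with $N$ points integrates functions of Sobolev regularity $s$ with variance $O(N^{-1-\min(2s,1)/d})$, whatever $\iota$. The wavelet DPPs of Tran et al.~\cite{TGBG}, which include stratified sampling~\cite{Haber}, reach $N^{-1-2s/d}$ for $s\le1$. Yet the natural target for a function of $\iota$ variables is $N^{-1-2s/\iota}$~\cite{Bakhvalov}. For $\iota=1$, a Latin hypercube~\cite{McKay} meets this target, and it is very nearly repulsive, since its pair correlation function is at most $(1-1/N)^{1-d}\approx1+(d-1)/N$. Scrambled nets~\cite{Owen95} in a fixed base meet the target for all $\iota$, but their pair correlation function exceeds $1$ by a constant.

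We thus ask how good the projections of a process with constant intensity $N$ can be under the constraint $g_\XX\le1+\gamma/N$. We work with fixed $d\ge2$, equal weights, and worst-case variances for a regularity $s\le1$. The following answers are sharp up to constant factors when $N$ is a power of two.
\begin{itemize}
\item For $\iota=1$ and fixed $\gamma$, the dimension $d$ in the exponent is replaced by the integer $\lceil d/(1+\gamma)\rceil$. The rate does not improve as long as $\gamma<1/(d-1)$, and the excess $d-1$ of the Latin hypercube is the smallest one compatible with its rate.
\item For $2\le t\le d$, optimal rates in all projections of dimension at most $t$ cost an excess $\sup g_\XX-1$ of order exactly $N^{-1/t}$. This follows from a description of all jointly attainable rates, valid for $\gamma$ above a constant.
\item For $N^\alpha\le\gamma\le N$ with fixed $\alpha>1/d$, the optimal mean square periodic $L^2$ discrepancy is Roth's bound~\cite{Roth,HKP} divided by $\delta\log^2(2/\delta)$, where $\delta=\gamma/N$.
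\end{itemize}
The end point $\gamma=0$, which contains the models of~\cite{MCA,CMA}, is the easy case. Our contribution lies in the dependence on $\gamma$.

The closest earlier results concern particular designs. Wiart, Lemieux and Dong~\cite{WLD}, extending~\cite{Lemieux}, computed the pair density of scrambled nets and proved that $(0,t,d)$-nets satisfy an integrated, weaker form of repulsiveness. Doerr and Gnewuch~\cite{DG} quantified the failure of another form of negative dependence for Latin hypercubes and nets. In computer graphics, the link between the spectrum and the pair correlation function is exploited in~\cite{HSD}, and patterns with regular projections are produced numerically in~\cite{RRSG}. We know of no previous bound over all processes with a given positive excess. Our lower bounds use Fej\'er kernels as in the Cassels--Montgomery inequality~\cite{Montgomery}, combined with signs in the spirit of Delsarte's method~\cite{Delsarte}. Two of our constructions are mixtures of classical designs, with weights chosen to cancel positive correlations. The third is a conditioned random linear code.

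Section~\ref{sec:back} sets the notation and Section~\ref{sec:main} states the three theorems. The designs which attain the bounds are described in Section~\ref{sec:ex}. The proofs are gathered in the appendices.

\section{Background and notation}\label{sec:back}

Throughout, $d\ge2$ and $s\in(0,1]$ are fixed, $\overline d=\{1,\dots,d\}$, and $B=[0,1)^d$ is identified with the torus. Unless otherwise stated, the positive constants $c,C$ and those implied by $\asymp$ and $O(\cdot)$ depend only on $d$ and $s$. For $a,a'\in\NN^d$, where $0\in\NN$, we write $|a|=\sum_ia_i$, and $a\wedge a'$, $a\vee a'$ for the coordinatewise minimum and maximum. The indicator vector of $I\subseteq\overline d$ is $\one_I$, and $e_i=\one_{\{i\}}$.

\subsection{Almost repulsive point processes}

We consider simple point processes $\XX$ on $B$ with constant intensity $N\ge2$ and with a pair correlation function (pcf) $g_\XX$. Thus, for measurable $f,h\ge0$,
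\[
\EE\sum_{x\in\XX}f(x)=N\int_Bf,\qquad
\EE\sum^{\neq}_{x,y\in\XX}h(x,y)=N^2\int_{B^2}h\,g_\XX .
\]
For $\gamma\ge0$, let $\cP(N,\gamma)$ be the class of such processes with
\[
g_\XX\le1+\gamma/N\quad\text{almost everywhere}.
\]
Equivalently, the function $w_\XX=N(1-g_\XX)$ takes its values in $[-\gamma,N]$.

The projection $\XX_I$ keeps the coordinates in $I$. Its pcf is the average of $g_\XX$ over the discarded coordinates \cite[Lemma~2.1]{MCA}, so every projection inherits the bound $1+\gamma/N$. A DPP with a Hermitian kernel $K$ and constant intensity $N$ has $w_\XX=|K|^2/N$. It belongs to $\cP(N,0)$, whether or not $K$ is separable.

\subsection{Quality of a design}

The estimator $\hmu_\XX(f)=N^{-1}\sum_{x\in\XX}f(x)$ of $\int f$ is unbiased. For a complex function $f$ on $[0,1)^\iota$ with Fourier coefficients $\widehat f(k)$, let
\[
\|f\|_s^2=\sum_{k\in\ZZ^\iota}\max(1,\|k\|_\infty)^{2s}\,|\widehat f(k)|^2 .
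\]
This norm is equivalent to the one in~\cite{CMA}. We define the worst-case variance $V_\iota$ and the \emph{resolution} $R_\iota$ of the $\iota$-dimensional projections by
\[
V_\iota(\XX)=\max_{|I|=\iota}\ \sup_{\|f\|_s\le1}\Var\big(\hmu_{\XX_I}(f)\big)=N^{-1}R_\iota(\XX)^{-2s}.
\]
Clearly $R_1\ge\dots\ge R_d$. The target rate $N^{-1-2s/\iota}$ corresponds to $R_\iota\asymp N^{1/\iota}$.

For $x,y\in B$, the periodic box $[x,y)$ is the product of the arcs going from $x_i$ to $y_i$. The mean square periodic $L^2$ discrepancy (see e.g.~\cite{HKP}) is
\[
D(\XX)=\int_{B^2}\Var\big(\hmu_\XX(1_{[x,y)})\big)\de x\de y .
\]

\subsection{Superposition, mixing and stratification}\label{sec:facts}

Superposing $L$ independent copies of $\XX$ multiplies the intensity by $L$, divides every variance $\Var(\hmu_\XX(f))$ by $L$, and leaves $w_\XX$ unchanged. Mixing processes of the same intensity, that is, selecting one of them at random, averages both the variances and the functions $w_\XX$.

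Let $E_qf$ be obtained by averaging $f$ on each cell of the grid of mesh $1/q$ in $[0,1)^\iota$. Writing the variance of $f$ on each cell as a double integral gives
\begin{equation}\label{eq:approx}
\|f-E_qf\|_{L^2}^2\le\frac{q^\iota}2\int_{\|z\|_\infty\le1/q}\|f(\cdot+z)-f\|_{L^2}^2\de z\le Cq^{-2s}\|f\|_s^2 .
\end{equation}
The last step uses Parseval's identity and $s\le1$.

For $N=2^n$ and $q=2^{\lfloor n/d\rfloor}$, the stratified design $\JJ_N$ has $N/q^d$ independent uniform points in each cell of mesh $1/q$. It belongs to $\cP(N,0)$, and $\Var(\hmu_{\JJ_N}(f))=N^{-1}\|f-E_qf\|_{L^2}^2$. Hence
\begin{equation}\label{eq:jitter}
R_d(\JJ_N)\ge cN^{1/d},\qquad D(\JJ_N)\le CN^{-1-1/d}.
\end{equation}
This design settles all the existence statements below when $N$ is bounded, so that we may take $N$ large when proving them.

\section{Projections of processes in $\cP(N,\gamma)$}\label{sec:main}

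\subsection{One-dimensional projections}

\begin{theorem}\label{th:stair}
Let $\gamma\ge0$ and $m=\lceil d/(1+\gamma)\rceil$.
\begin{enumerate}[label=(\roman*)]
\item There is $c=c(d,s,\gamma)>0$ such that $V_1(\XX)\ge cN^{-1-2s/m}$ for every $N$ and every $\XX\in\cP(N,\gamma)$.
\item If $N$ is a power of two, some $\XX\in\cP(N,\gamma)$ with exactly $N$ points satisfies $V_1(\XX)\le CN^{-1-2s/m}$.
\end{enumerate}
\end{theorem}

The exponent jumps at $\gamma=d/m-1$ for $1\le m<d$, and the better rate holds at the jump itself. For $s=1$ and $d=6$, the dimension of the simulations in~\cite{MCA}, the optimal orders are as follows.
\[
\begin{array}{c|cccccc}
\gamma&[0,\frac15)&[\frac15,\frac12)&[\frac12,1)&[1,2)&[2,5)&[5,\infty)\\[2pt]\hline
\rule{0pt}{14pt}V_1&N^{-4/3}&N^{-7/5}&N^{-3/2}&N^{-5/3}&N^{-2}&N^{-3}
\end{array}
\]

\subsection{All projections at once}

The next result gives a necessary condition on $(R_1,\dots,R_d)$, and shows that it is sufficient up to constants.

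\begin{theorem}\label{th:joint}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $\gamma\ge0$ and $\XX\in\cP(N,\gamma)$. Then $R_\iota(\XX)^\iota\le CN$ for all $\iota$. Moreover, for each $\iota=2,\dots,d$,
\[
R_{\iota-1}(\XX)^d\le CN\qquad\text{or}\qquad R_\iota(\XX)^{\iota-1}\le C(1+\gamma).
\]
\item There is $\gamma_0=\gamma_0(d)$ with the following property. Let $N$ be a power of two and $\gamma\ge\gamma_0$. Let $Q_1\ge\dots\ge Q_d\ge1$ satisfy $Q_\iota^\iota\le N$ for all $\iota$ and, for each $\iota=2,\dots,d$,
\[
Q_{\iota-1}^d\le N\qquad\text{or}\qquad Q_\iota^{\iota-1}\le\gamma .
\]
Then some $\XX\in\cP(N,\gamma)$ with exactly $N$ points satisfies $R_\iota(\XX)\ge cQ_\iota$ for all $\iota$.
\end{enumerate}
\end{theorem}

The inequality $R_\iota^\iota\le CN$ is a version of Bakhvalov's bound~\cite{Bakhvalov}. The alternative which follows it is the cost of limiting the pcf.

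\begin{corollary}\label{cor}
Let $2\le t\le d$ and let $N$ be a power of two.
\begin{enumerate}[label=(\alph*)]
\item Uniformly in $\gamma\ge0$,
\[
\sup_{\XX\in\cP(N,\gamma)}R_t(\XX)\asymp\min\Big\{N^{1/t},\ \max\big(N^{1/d},\gamma^{1/(t-1)}\big)\Big\}.
\]
\item Some $\XX\in\cP(N,N^{1-1/t})$ satisfies $V_\iota(\XX)\le CN^{-1-2s/\iota}$ for all $\iota\le t$. Conversely, if $\XX\in\cP(N,\gamma)$ satisfies $V_\iota(\XX)\le AN^{-1-2s/\iota}$ for all $\iota\le t$, and if $N\ge N_0(d,s,A)$, then $\gamma\ge c(d,s,A)N^{1-1/t}$.
\end{enumerate}
\end{corollary}

By (a), the staircase is specific to dimension one. For $t\ge2$, the order of $V_t$ does not move until $\gamma$ reaches $N^{(t-1)/d}$. Part (b) with $t=d$ addresses the original design problem. A single design can be rate-optimal in all its projections while $g_\XX\le1+N^{-1/d}$, and no excess of smaller order allows this.

\subsection{Discrepancy}

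\begin{theorem}\label{th:disc}
Let $N$ be a power of two.
\begin{enumerate}[label=(\roman*)]
\item Fix $\alpha\in(1/d,1]$. For $N^\alpha\le\gamma\le N$, with constants depending only on $d$ and $\alpha$,
\[
\inf_{\XX\in\cP(N,\gamma)}D(\XX)\asymp\frac{(\log N)^{d-1}}{N\gamma\,\log^2(2N/\gamma)} .
\]
\item For $0\le\gamma\le N^{1/d}/\log N$, the same infimum has order $N^{-1-1/d}$.
\end{enumerate}
Both lower bounds hold for every real $N\ge2$.
\end{theorem}

At $\gamma=N$, part (i) gives Roth's order $N^{-2}(\log N)^{d-1}$. For $\gamma=N^\alpha$ with $1/d<\alpha<1$, it gives $N^{-1-\alpha}(\log N)^{d-3}$.

\section{Examples}\label{sec:ex}

We now describe the optimal designs. In this section $N=2^n$.

\subsection{Mixtures of orthogonal arrays}

Let $1\le m<d$, and assume that $q=2^{\lfloor n/m\rfloor}\ge d$. For $1\le t\le m$, evaluate the $q^t$ polynomials of degree less than $t$ over $\FF_q$ at $d$ distinct elements of $\FF_q$. This gives an orthogonal array of strength $t$~\cite{Bush}, which we randomize as in~\cite{Owen92}. In each coordinate, an independent uniform bijection assigns the $q$ symbols to the $q$ intervals of length $1/q$. An independent uniform point is then drawn in each of the $q^t$ resulting cells. Let $\YY_t$ be the superposition of $N/q^t$ independent copies of this design, and let
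\[
A(x,y)=\{i\in\overline d:\lfloor qx_i\rfloor=\lfloor qy_i\rfloor\}.
\]

\begin{proposition}\label{prop:oa}
For $N$ large enough, there are probabilities
\[
p_t=\binom{d-t-1}{m-t}\Big/\binom{d-1}{m-1}+O(1/q),\qquad1\le t\le m,
\]
such that the mixture $\YY^{(m)}$ of the $\YY_t$ with weights $p_t$ has a pcf which is
\begin{itemize}
\item equal to $1+\{d/m-1+O(1/q)\}/N$ where $A(x,y)=\emptyset$;
\item equal to $1$ where $1\le|A(x,y)|<m$;
\item at most $1$ elsewhere.
\end{itemize}
Moreover, $V_1(\YY^{(m)})\le CN^{-1-2s/m}$.
\end{proposition}

For $d=3$ and $m=2$, one tosses a nearly fair coin between strengths $1$ and $2$. The two components have excesses $\gamma$ close to $2$ and to $q$ respectively, whereas the excess of the mixture is close to $1/2$.

\subsection{Conditioned linear codes}

For $a\in\NN^d$, call a design \emph{$a$-balanced} if every dyadic box with sides $2^{-a_1},\dots,2^{-a_d}$ contains exactly $N2^{-|a|}$ points. Suppose that we are given $a^{(1)},\dots,a^{(M)}\in\NN^d$ with $|a^{(j)}|\le n$.

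The pair $(i,l)\in\overline d\times\{1,\dots,n\}$ labels the $l$th binary digit of the $i$th coordinate. Let $A_j$ consist of the pairs with $l\le a^{(j)}_i$, together with $n-|a^{(j)}|$ dummy labels used for this $j$ only. Thus
\[
|A_j|=n,\qquad|A_j\cap A_{j'}|=|a^{(j)}\wedge a^{(j')}|\quad(j\ne j').
\]
Let $\Omega$ be the set of all labels. Draw independently a uniform linear map $G:\FF_2^n\to\FF_2^\Omega$ and a uniform $\xi\in\FF_2^\Omega$. For $u\in\FF_2^n$, the point $x^{(u)}$ takes the first $n$ digits of each coordinate from $Gu+\xi$, and its other digits are independent fair bits. Let $\cG$ be the event that $u\mapsto(Gu)|_{A_j}$ is bijective for every $j$.

\begin{proposition}\label{prop:code}
Let $C_M=16^{M+1}$, and let $h\in\NN$ satisfy $C_M2^h\le N$ and $|a^{(j)}\wedge a^{(j')}|\le h$ for all $j\ne j'$. Then $\PP(\cG)\ge4^{-M}/2$. The process $\XX=\{x^{(u)}:u\in\FF_2^n\}$ conditioned on $\cG$ belongs to $\cP(N,C_M2^h)$ and is $a^{(j)}$-balanced for every $j$. It also satisfies
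\[
\Var(\hmu_\XX(f))\le C_MN^{-1}\|f\|_{L^2}^2,\qquad f\in L^2(B).
\]
\end{proposition}

The excess is therefore governed by the pairwise overlaps of the prescribed stratifications. The proof rests on Lemma~\ref{lem:rank}, which states that overlapping random matrices over $\FF_2$ are invertible almost independently of each other. Pairs of overlapping matrices are considered, for another purpose, in~\cite{ABCCEZ}.

\subsection{Mixtures of scrambled nets}

Let $b$ be the smallest power of two with $b\ge d$. A $(0,t,d)$-net in base $b$ has $b^t$ points, one in each $b$-adic box of volume $b^{-t}$. Such nets exist for all $t$, because $b$ is a prime power with $b\ge d$~\cite{Niederreiter}. For $0\le t\le t_1=\lfloor\log_bN\rfloor$, let $\ZZZ_t$ be the superposition of $N/b^t$ independent nested uniform scramblings~\cite{Owen95} of such a net.

\begin{proposition}\label{prop:net}
Let $0\le t_0\le t_1$ and $\Lambda=t_1-t_0+1$. Let $\ZZZ$ be the mixture of $\ZZZ_{t_0},\dots,\ZZZ_{t_1}$ with weights
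\[
p_t=\binom{t_1-t+d-2}{d-2}\Big/\binom{\Lambda+d-2}{d-1}.
\]
Then $\ZZZ\in\cP(N,4^dd\,b^{t_0}/\Lambda)$ and $D(\ZZZ)\le C(\log N)^{d-1}/(N\Lambda b^{t_0})$.
\end{proposition}

Mixing gains a factor $\Lambda$ in the excess and another one in the discrepancy. This explains the squared logarithm in Theorem~\ref{th:disc}.

\section*{Conclusion}

Repulsiveness is preserved by projection, but it ties every projection to the rate of the ambient dimension. Within the framework of Section~\ref{sec:back}, we have found how much positive correlation each improvement requires.

Some cases are not covered. For $s>1$, the proofs of the lower bounds still apply, but we have no matching designs. Theorem~\ref{th:disc} does not give the exact order for $\gamma$ between $N^{1/d}/\log N$ and $N^{1/d+o(1)}$. Lastly, our constants have not been optimized, and those of Theorem~\ref{th:joint}(ii) grow very fast with $d$.

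\appendix

\section{Proofs of the lower bounds}

Let $\XX\in\cP(N,\gamma)$ and $\chi_k(x)=\exp(2\mathrm i\pi\langle k,x\rangle)$. Define
\[
\eta(z)=\int_Bw_\XX(y+z,y)\de y,\qquad\sigma(k)=N\,\Var\big(\hmu_\XX(\chi_k)\big)\ge0 .
\]
By the definition of the pcf, $\sigma(k)=1-\int_B\chi_k\eta$ for every $k\in\ZZ^d$, including $k=0$. Since $-\gamma\le\eta\le N$, every bounded real function $T$, with positive and negative parts $T_\pm$, satisfies
\begin{equation}\label{eq:LP}
\int_BT\eta\le N\int_BT_++\gamma\int_BT_- .
\end{equation}
For $a\in\NN^d$, consider the normalized Fej\'er kernel
\[
\Phi_a(z)=\prod_{i=1}^d\prod_{l=0}^{a_i-1}\cos^2(\pi2^lz_i)
=2^{-|a|}\sum_{k\in\ZZ^d}\prod_{i=1}^d\big(1-2^{-a_i}|k_i|\big)_+\,\chi_k(z).
\]
Its integral is $2^{-|a|}$, and its Fourier coefficients are nonnegative with sum $1$. Therefore
\begin{equation}\label{eq:eps}
\int_B\Phi_a\eta=1-\varepsilon(a),\qquad\text{where}\quad\varepsilon(a)=\sum_k\widehat\Phi_a(k)\sigma(k)\ge0 .
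\end{equation}
Suppose that $a$ has at most $\iota$ nonzero entries and that all its entries are at most $r$. Testing $V_\iota$ on the functions $\chi_k$ then gives
\begin{equation}\label{eq:epsR}
\varepsilon(a)\le\big(2^r/R_\iota(\XX)\big)^{2s}.
\end{equation}

\begin{lemma}\label{lem:chain}
Let $v_0,\dots,v_p\in\NN^d$. Set $\bar v_j=v_0\vee\dots\vee v_j$ and, for $j\ge1$, $u_j=\bar v_{j-1}\wedge v_j$. Then
\[
1\le\sum_{j=0}^p\varepsilon(v_j)+N2^{-|\bar v_p|}+\gamma\sum_{j=1}^p2^{-|u_j|}.
\]
\end{lemma}

\begin{proof}
Let $a,a'\in\NN^d$. By the product form of the kernels, there are functions $X,Y$ with values in $[0,1]$ such that $\Phi_a=X\Phi_{a\wedge a'}$, $\Phi_{a'}=Y\Phi_{a\wedge a'}$ and $\Phi_{a\vee a'}=XY\Phi_{a\wedge a'}$. Since $(1-X)(1-Y)\ge0$, we get $\Phi_a+\Phi_{a'}-\Phi_{a\wedge a'}\le\Phi_{a\vee a'}$. By induction on $p$,
\[
T:=\sum_{j=0}^p\Phi_{v_j}-\sum_{j=1}^p\Phi_{u_j}\le\Phi_{\bar v_p}.
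\]
Hence $T_+\le\Phi_{\bar v_p}$, and obviously $T_-\le\sum_j\Phi_{u_j}$. On the other hand, $\int T\eta\ge1-\sum_j\varepsilon(v_j)$ by~\eqref{eq:eps}. The result follows from~\eqref{eq:LP}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stair}(i)]
The definition of $m$ gives $\theta:=d-(m-1)(1+\gamma)>0$. For $y\in[0,1]^d$ we have
\[
\sum_iy_i-(m-1)\le\sum_{|S|=m}\prod_{i\in S}y_i .
\]
Indeed, both sides are affine in each variable, and at a vertex with $j$ ones the inequality reads $j-m+1\le\binom jm$. The function $T=\sum_i\Phi_{re_i}-(m-1)$ thus satisfies $\int T_+\le\binom dm2^{-mr}$ and $T_-\le m-1$. As $\Phi_0=1$, \eqref{eq:eps} gives $\int T\eta\ge d-(m-1)-\sum_i\varepsilon(re_i)$. By \eqref{eq:LP} and~\eqref{eq:epsR}, for all $r\in\NN$,
\[
\theta\le d\,\big(2^r/R_1(\XX)\big)^{2s}+\binom dmN2^{-mr}.
\]
Taking the smallest $r$ for which the last term is at most $\theta/2$, we obtain $R_1(\XX)\le C(d,s,\gamma)N^{1/m}$.
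\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:joint}(i)]
Let $\theta=(4d)^{-1/(2s)}$ and $r_\iota=\lfloor\log_2(\theta R_\iota(\XX))\rfloor$, so that $r_1\ge\dots\ge r_d$. Fix $\iota$. If $r_\iota<0$, then $R_\iota<1/\theta$ and both claims hold for this $\iota$. We now assume $r_\iota\ge0$. By~\eqref{eq:epsR}, each vector $v_j$ used below has $\varepsilon(v_j)\le1/(4d)$.

Lemma~\ref{lem:chain} with $p=0$ and $v_0=r_\iota\one_I$, $|I|=\iota$, gives $2^{\iota r_\iota}\le2N$. This is the first claim.

Let $\iota\ge2$ and $J=\{1,\dots,\iota-1\}$. For each $i\in\overline d$, choose a set $J_i\ni i$ with $\iota-1$ elements. Apply Lemma~\ref{lem:chain} to the vectors $r_\iota\one_{J\cup\{i\}}$, $i=\iota,\dots,d$, followed by the vectors $r_{\iota-1}\one_{J_i}$, $i=1,\dots,d$. There are at most $2d$ of them. In the first group, $u_j\ge r_\iota\one_J$. The maximum of the first group is $r_\iota\one_{\overline d}$, so in the second group $u_j\ge r_\iota\one_{J_i}$. Finally, $\bar v_p=r_{\iota-1}\one_{\overline d}$. Hence
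\[
\tfrac12\le N2^{-dr_{\iota-1}}+2d\gamma\,2^{-(\iota-1)r_\iota}.
\]
One of the two terms is at least $1/4$, which is the stated alternative.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{th:disc}]
Averaging over translations of the box and using Parseval's identity, we obtain
\[
ND(\XX)=\sum_k\sigma(k)\prod_i\omega(k_i),\qquad\omega(0)=\frac13,\quad\omega(l)=\frac1{2\pi^2l^2}\quad(l\neq0).
\]
Let $H(k)=\prod_i\max(1,|k_i|)$ and $\ell\in\NN$. If $|a|=\ell$, then $\widehat\Phi_a(k)\le2^{-\ell}$, and $\widehat\Phi_a(k)=0$ unless $2^{a_i}\ge\max(1,|k_i|)$ for all $i$. For a given $k$, there is no such $a$ if $H(k)>2^\ell$. Otherwise their number is at most $\{1+\log_2(2^\ell/H(k))\}^{d-1}\le C4^\ell/H(k)^2$. Consequently,
\begin{equation}\label{eq:level}
\mathcal E_\ell:=\sum_{|a|=\ell}\varepsilon(a)\le C2^\ell ND(\XX).
\end{equation}

Let $1\le h\le\ell$ be integers such that
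\begin{equation}\label{eq:hl}
2^{\ell+(d-1)h}\ge4N,\qquad2^\ell\ge8dh\gamma .
\end{equation}
Given $a\in\NN^d$ with $|a|=\ell-h$, start from $v_0=a+he_1$. Then, for each $i=2,\dots,d$ in turn, list the vectors $a+(h-t)e_1+te_i$, $t=1,\dots,h$. These at most $dh$ vectors are distinct and satisfy $|v_j|=\ell$. Each $v_j$ with $j\ge1$ is obtained from an earlier one by moving one unit, so $|u_j|\ge\ell-1$. Also $|\bar v_p|=\ell+(d-1)h$. Lemma~\ref{lem:chain} and~\eqref{eq:hl} yield
\begin{equation}\label{eq:half}
\sum_j\varepsilon(v_j)\ge\tfrac12 .
\end{equation}

In case (ii), take $h=\ell=\lceil\log_2(C_1N^{1/d})\rceil$. Then \eqref{eq:hl} holds if $C_1=C_1(d)$ is large enough. So $\mathcal E_\ell\ge1/2$, and \eqref{eq:level} gives $D(\XX)\ge cN^{-1-1/d}$.

In case (i), take $h=\lceil\log_2(2N/\gamma)/(d-1)\rceil$ and $\ell=\lceil\log_2(8dh\gamma)\rceil$. Then \eqref{eq:hl} holds, and
\[
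\ell-h\ge\log_2\gamma-\frac{\log_2(N/\gamma)}{d-1}\ge\frac{d\alpha-1}{d-1}\log_2N .
\]
Sum~\eqref{eq:half} over the $\binom{\ell-h+d-1}{d-1}$ choices of $a$. For each $j$ the map $a\mapsto v_j$ is injective, so $dh\,\mathcal E_\ell\ge c(d,\alpha)(\log N)^{d-1}$. Since $2^\ell\le16dh\gamma$, \eqref{eq:level} gives
\[
D(\XX)\ge c(d,\alpha)\,\frac{(\log N)^{d-1}}{N\gamma h^2}.
\]
This is the claim, because $h\le C\log(2N/\gamma)$.
\end{proof}

\section{Proofs of Proposition~\ref{prop:oa} and Theorem~\ref{th:stair}(ii)}

\begin{proof}[Proof of Proposition~\ref{prop:oa}]
Because of the random bijections, $w_{\YY_t}(x,y)$ depends only on $A(x,y)$. By Section~\ref{sec:facts}, it can be computed on a single copy, with $q^t$ points. Distinct polynomials of degree less than $t$ agree in fewer than $t$ places, so $w_{\YY_t}=q^t>0$ where $|A|\ge t$. Let $U\subseteq\overline d$ have $u$ elements. A given polynomial agrees on $U$ with $(q^{t-u}-1)_+$ others, and therefore
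\begin{equation}\label{eq:count}
\int_{\{A\supseteq U\}}w_{\YY_t}=q^{t-u}-(q^{t-u}-1)_+=\min(1,q^{t-u}).
\end{equation}
For real $p_1,\dots,p_m$, put $w=\sum_tp_tw_{\YY_t}$ and $F(u)=\sum_tp_t\min(1,q^{t-u})$. By inclusion--exclusion, the integral of $w$ over $\{A=U\}$ is a number $\beta_j$ depending only on $j=|U|$, and
\[
\beta_j=\sum_{i=0}^{d-j}(-1)^i\binom{d-j}iF(j+i),\qquad F(u)=\sum_{j=u}^d\binom{d-u}{j-u}\beta_j .
\]
We impose the $m$ linear equations $\sum_tp_t=1$ and $\beta_1=\dots=\beta_{m-1}=0$.

Consider first the limit system as $q\to\infty$, in which $F(u)=\sum_{t\ge u}p_t$. Vectors $p$ with sum $1$ correspond bijectively to sequences $F$ with $F(0)=F(1)=1$ and $F(u)=0$ for $u>m$. The last condition is equivalent to $\beta_j=0$ for $j>m$. The system thus says that only $\beta_0$ and $\beta_m$ may be nonzero, and that
\[
\binom{d-1}{m-1}\beta_m=1,\qquad\beta_0+\binom dm\beta_m=1 .
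\]
It has exactly one solution, so it is invertible. This solution has $\beta_0=1-d/m$ and, since $m<d$,
\[
p_t=F(t)-F(t+1)=\binom{d-t-1}{m-t}\Big/\binom{d-1}{m-1}>0 .
\]

The coefficients of the actual system differ from their limits by $O(1/q)$. For large $q$, it therefore has a positive solution within $O(1/q)$ of the one above, and $\beta_0=1-d/m+O(1/q)$. The set $\{A=\emptyset\}$ has measure $(1-1/q)^d$, which proves the statements on the pcf.

Each $\YY_t$ has exactly $N/q$ points in each slab of width $1/q$. Given their cells, the points are independent and uniform. For a function $f$ of one coordinate, the variance is thus $N^{-1}\|f-E_qf\|^2_{L^2}$ under each $\YY_t$, hence under the mixture. The bound on $V_1$ follows from~\eqref{eq:approx}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stair}(ii)]
Put $\gamma_j=d/j-1$ for $1\le j\le d$, so that $\gamma\ge\gamma_m$. Put also $\YY^{(d)}=\JJ_N$, which settles the case $m=d$ by~\eqref{eq:jitter}.

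Let $m<d$. For large $N$, Proposition~\ref{prop:oa} and the definition of $\YY^{(d)}$ give
\[
\YY^{(m)}\in\cP\big(N,\gamma_m+CN^{-1/m}\big),\qquad\YY^{(m+1)}\in\cP\big(N,(\gamma_m+\gamma_{m+1})/2\big).
\]
Let $\XX$ be $\YY^{(m+1)}$ with probability $C'N^{-1/m}$, and $\YY^{(m)}$ otherwise, where $C'=2C/(\gamma_m-\gamma_{m+1})$. Then $\XX\in\cP(N,\gamma_m)$ and
\[
NV_1(\XX)=O\big(N^{-2s/m}+N^{-1/m-2s/(m+1)}\big).
\]
The second term is at most the first, since $2s\le m+1$.
\end{proof}

\section{Proofs of Proposition~\ref{prop:code}, Theorem~\ref{th:joint}(ii) and Corollary~\ref{cor}}

Let $\pi_n=\prod_{i=1}^n(1-2^{-i})$, and recall that $\pi_n>1/4$.

\begin{lemma}\label{lem:rank}
Let $W_1,\dots,W_M$ be $n$-dimensional subspaces of a finite vector space $W$ over $\FF_2$, with $\dim(W_j\cap W_{j'})\le h$ for $j\ne j'$. Let $\lambda_1,\dots,\lambda_n$ be independent uniform linear forms on $W$. The probability that $(\lambda_1,\dots,\lambda_n)$ is injective on every $W_j$ differs from $\pi_n^M$ by at most $2\cdot4^M2^{h-n}$.
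\end{lemma}

\begin{proof}
Let $K_t=\bigcap_{i\le t}\ker\lambda_i$, and let $\cG_t$ be the event that $\dim(W_j\cap K_t)=n-t$ for all $j$. Each form lowers a dimension by at most one, so these events decrease with $t$. We have $\PP(\cG_0)=1$, and we must estimate $\PP(\cG_n)$.

Fix $t<n$. Write $U_j=W_j\cap K_t$, and $U_S=\sum_{j\in S}U_j$ for $S\subseteq\{1,\dots,M\}$. On $\cG_t$, the event $\cG_{t+1}$ occurs if and only if $\lambda_{t+1}$ vanishes identically on no $U_j$. By inclusion--exclusion, on $\cG_t$,
\[
\PP(\cG_{t+1}\mid\lambda_1,\dots,\lambda_t)=\sum_S(-1)^{|S|}2^{-\dim U_S}.
\]
Call $S$ dependent if the sum defining $U_S$ is not direct. We have $\dim U_S\le|S|(n-t)$, with equality unless $S$ is dependent. Every dependent set contains a minimal one. Hence the conditional probability differs from $(1-2^{t-n})^M$ by at most
\begin{equation}\label{eq:dep}
\sum_{S\text{ dependent}}2^{-\dim U_S}\le2^M\sum_{S\text{ minimal dependent}}2^{-\dim U_S}.
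\end{equation}

Fix $S$ with $m=|S|\ge2$. Let $\mathcal C_S$ be the deterministic set of tuples $(v_j)\in\prod_{j\in S}W_j$ which have sum zero and span a space of dimension $m-1$. Let $Z_S$ count the tuples of $\mathcal C_S$ whose entries all lie in $K_t$. Since $\dim\sum_{j\in S}W_j\ge2n-h$, we have $|\mathcal C_S|\le2^{mn-2n+h}$, and so
\[
\EE Z_S\le2^{mn-2n+h}\,2^{-(m-1)t}.
\]
Suppose that $\cG_t$ holds and that $S$ is minimal dependent. The kernel of the sum map $\bigoplus_{j\in S}U_j\to U_S$ has $2^{m(n-t)-\dim U_S}\ge2$ elements, at least half of which are nonzero. By minimality, a nonzero element of this kernel has no zero entry, and any $m-1$ of its entries are linearly independent. It is therefore counted by $Z_S$, which gives
\[
2^{-\dim U_S}\le2\cdot2^{-m(n-t)}Z_S .
\]
The right-hand side has expectation at most $2\cdot2^{h+t-2n}$. Summing over $S$ in~\eqref{eq:dep}, we find
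\[
\big|\PP(\cG_{t+1})-(1-2^{t-n})^M\PP(\cG_t)\big|\le2\cdot4^M2^{h+t-2n}.
\]
The lemma follows by iterating over $t=0,\dots,n-1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:code}]
View the $n$ columns of $G$ as independent uniform linear forms $\lambda_1,\dots,\lambda_n$ on $W=\FF_2^\Omega$, and let $W_j$ be the space of vectors supported by $A_j$. Then $\cG$ is the event of Lemma~\ref{lem:rank}. With $\tau=2\cdot4^M2^{h-n}\le4^{-M}/8$, we get
\[
\PP(\cG)\ge\pi_n^M-\tau\ge4^{-M}/2 .
\]
Now condition on $\lambda_1=z$. If $z$ vanishes on some $W_j$, then $\cG$ is impossible. Otherwise, the spaces $W_j\cap\ker z$ have dimension $n-1$, and the lemma applies to them and to the forms $\lambda_2,\dots,\lambda_n$. In both cases,
\[
\PP(\cG\mid\lambda_1=z)\le\pi_{n-1}^M+2\tau\le\pi_n^M+M2^{-n}+2\tau .
\]
It follows that
\begin{equation}\label{eq:ratio}
\frac{\PP(\cG\mid\lambda_1=z)}{\PP(\cG)}\le1+2\cdot4^M\big(M2^{-n}+3\tau\big)\le1+C_M2^{h-n}.
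\end{equation}
A change of basis of $\FF_2^n$ preserves the law of $G$ and the event $\cG$. So \eqref{eq:ratio} remains true when the condition $\lambda_1=z$ is replaced by $Gu=z$, for any $u\ne0$.

For each $u$, the vector $Gu+\xi$ is uniform and independent of $G$. Hence every point is uniform given $\cG$, and $\XX$ has constant intensity $N$. Let $u\ne u'$. Before conditioning, $x^{(u)}$ and $x^{(u')}$ are independent and uniform. By Bayes' formula, their joint density given $\cG$ is
\[
\PP\big(\cG\mid x^{(u)}=x,\ x^{(u')}=y\big)\big/\PP(\cG).
\]
Since $Gu+\xi$ is independent of $G$, the numerator is an average over $z$ of the probabilities $\PP(\cG\mid G(u+u')=z)$. By~\eqref{eq:ratio}, $g_\XX\le1+C_M2^h/N$.

On $\cG$, the digits labelled by $A_j$ take each possible value exactly once, so $\XX$ is $a^{(j)}$-balanced. Finally, by pairwise independence, the mean square error of the estimator before conditioning is at most $N^{-1}\|f\|_{L^2}^2$. Conditioning multiplies it by at most $1/\PP(\cG)\le C_M$.
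\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:joint}(ii)]
Let $\gamma_0=16^{2^d+1}$. We may assume that $N=2^n\ge\gamma_0$. Since $Q_\iota^{\iota-1}\le N$, we may also replace $\gamma$ by $\min(\gamma,N)$. Set
\[
h=\lfloor\log_2(\gamma/\gamma_0)\rfloor,\qquad r_\iota=\lfloor\log_2\max(1,Q_\iota/\gamma_0)\rfloor .
\]
Then $r_1\ge\dots\ge r_d\ge0$ and $\iota r_\iota\le n$. Let $m$ be the smallest index with $dr_m\le n$. For $2\le\iota\le m$ we have $Q_{\iota-1}^d>N$, hence $Q_\iota^{\iota-1}\le\gamma$. Therefore
\begin{equation}\label{eq:overlap}
(\iota-1)r_\iota\le h,\qquad1\le\iota\le m .
\end{equation}

Consider the family made of the vectors $r_{|I|}\one_I$ with $1\le|I|<m$, and of $r_m\one_{\overline d}$. It has $M\le2^d$ members, each with sum at most $n$. For distinct $I,I'$ with $|I|\le|I'|=\iota<m$, we have $|I\cap I'|\le\iota-1$, so the minimum of the two corresponding vectors has sum at most $(\iota-1)r_\iota$. The minimum of $r_{|I|}\one_I$ and $r_m\one_{\overline d}$ has sum at most $(m-1)r_m$. By~\eqref{eq:overlap}, and because $C_M2^h\le\gamma\le N$, Proposition~\ref{prop:code} applies and provides $\XX\in\cP(N,\gamma)$.

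For every $I$ with $|I|=\iota$, the vector $r_\iota\one_I$ is dominated by a member of the family, so $\XX$ is $r_\iota\one_I$-balanced. Hence $\XX_I$ integrates $E_qf$ exactly for $q=2^{r_\iota}$, and by~\eqref{eq:approx}
\[
\Var\big(\hmu_{\XX_I}(f)\big)\le C_MN^{-1}\|f-E_qf\|_{L^2}^2\le CN^{-1}Q_\iota^{-2s}\|f\|_s^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) The upper bound follows from Theorem~\ref{th:joint}(i) and $R_t\le R_{t-1}$. The design $\JJ_N$ reaches the order $N^{1/d}$, which is enough if $\gamma<\gamma_0$. If $\gamma\ge\gamma_0$, we also apply Theorem~\ref{th:joint}(ii), with $Q_\iota=\min(N^{1/t},\gamma^{1/(t-1)})$ for $\iota\le t$ and $Q_\iota=1$ for $\iota>t$, and keep the better of the two designs.

(b) For large $N$, apply Theorem~\ref{th:joint}(ii) with $\gamma=N^{1-1/t}$, $Q_\iota=N^{1/\iota}$ for $\iota\le t$, and $Q_\iota=1$ for $\iota>t$. For the converse, we have $R_\iota\ge A^{-1/(2s)}N^{1/\iota}$ for $\iota\le t$. As $t-1<d$, the inequality $R_{t-1}^d\le CN$ fails for large $N$. Theorem~\ref{th:joint}(i) then gives $R_t^{t-1}\le C(1+\gamma)$, and the claim follows.
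\end{proof}

\section{Proofs of Proposition~\ref{prop:net} and of the upper bounds in Theorem~\ref{th:disc}}

\begin{proof}[Proof of Proposition~\ref{prop:net}]
Let $a_i(x,y)$ be the number of leading base-$b$ digits shared by $x_i$ and $y_i$. After nested uniform scrambling, a pair of points is uniform among the pairs having the same vector $a(x,y)$ as before scrambling \cite[Remark~2.2]{WLD}. So $w_{\ZZZ_t}$ depends only on $a(x,y)$. As in~\eqref{eq:count}, the net property shows that the integral of $w_{\ZZZ_t}$ over $\{a(x,y)\ge a\}$ is $F_t(|a|)$, where $F_t(u)=\min(1,b^{t-u})$. The set $\{a(x,y)=a\}$ has measure $b^{-u}(1-1/b)^d$, with $u=|a|$. On this set, by inclusion--exclusion,
\begin{align*}
w_{\ZZZ_t}&=\frac{b^u}{(1-1/b)^d}\sum_{i=0}^d(-1)^i\binom diF_t(u+i)\\
&=(1-1/b)^{1-d}\sum_{i=0}^{d-1}(-1)^i\binom{d-1}i\,b^{t-i}\,1_{\{t-i\le u\}} .
\end{align*}
The first line is equivalent to the pair density given in \cite[Theorem~3.6]{WLD}. The second uses $F_t(u)-F_t(u+1)=(1-1/b)b^{t-u}1_{\{t\le u\}}$.

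Extend $p$ by zero to $\ZZ$ and let $(\Delta p)_v=p_v-p_{v+1}$. Averaging over $t$ gives
\[
w_\ZZZ=(1-1/b)^{1-d}\sum_{v\le u}b^v\,(\Delta^{d-1}p)_v .
\]
For $v\ge t_0$, Pascal's rule shows that $(\Delta^{d-1}p)_v$ is positive if $v=t_1$ and zero otherwise. Moreover,
\[
\max_tp_t=p_{t_0}=\frac{d-1}{\Lambda+d-2}\le\frac d\Lambda,
\]
so $|(\Delta^{d-1}p)_v|\le2^{d-1}d/\Lambda$ for all $v$. Since $\sum_{v<t_0}b^v\le b^{t_0}$, we conclude that $w_\ZZZ\ge-4^dd\,b^{t_0}/\Lambda$.

It remains to bound the discrepancy. The estimate for one scrambled net is standard~\cite{Hickernell}, and we recall the argument. By~\cite{Owen97}, a scrambled $(0,t,d)$-net in base $b\ge d$ integrates any $f\in L^2(B)$ with variance at most $\mathrm e\,b^{-t}\|f\|_{L^2}^2$. Let $f$ be the indicator of a periodic box, and consider its orthogonal decomposition
\[
f=\sum_{a\in\NN^d}f_a,\qquad f_a=\bigotimes_{i=1}^d\big(E_{b^{a_i}}-E_{b^{a_i-1}}\big)f,
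\]
with the convention $E_{1/b}=0$. An arc has two end points, so $\|f_a\|_{L^2}^2\le(2b)^db^{-|a|}$. The net integrates $f_a$ exactly if $|a|\le t$. Its variance for $f$ is thus at most
\[
Cb^{-t}\sum_{|a|>t}b^{-|a|}\le C(t+1)^{d-1}b^{-2t}.
\]
After superposition, $D(\ZZZ_t)\le C(\log N)^{d-1}/(Nb^t)$. Summing over $t\ge t_0$ with $p_t\le d/\Lambda$ completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{th:disc}]
Case (ii) follows from~\eqref{eq:jitter}. In case (i), put $C_2=4^dd$. We may assume $\gamma\ge C_2$, since otherwise $N$ is bounded in terms of $d$ and $\alpha$. Let $t_0$ be the largest integer in $[0,t_1]$ such that
\[
C_2\,b^{t_0}/(t_1-t_0+1)\le\gamma .
\]
Proposition~\ref{prop:net} gives $\ZZZ\in\cP(N,\gamma)$.

If $t_0<t_1$, maximality implies $b^{t_0}\ge\gamma\Lambda/(2bC_2)$. If $t_0=t_1$, the same bound holds because $\Lambda=1$ and $b^{t_1}>N/b\ge\gamma/b$. Furthermore, $N<b^{t_0+\Lambda}\le\gamma\Lambda b^\Lambda/C_2$, so that $2N/\gamma\le b^{2\Lambda}$ and $\Lambda\ge c\log(2N/\gamma)$. Therefore
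\[
D(\ZZZ)\le\frac{C(\log N)^{d-1}}{N\gamma\Lambda^2}\le\frac{C(\log N)^{d-1}}{N\gamma\log^2(2N/\gamma)} .\qedhere
\]
\end{proof}

\end{document}
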